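\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[a4paper,margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Ran}{\operatorname{Ran}}
\newcommand{\Span}{\operatorname{span}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

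\title{Gramian spectrum and control energy of linear Stieltjes systems
with constant coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate every eigenvalue of the controllability Gramian of
\(x'_g=Ax+Bu\), for constant matrices \(A,B\) and an arbitrary derivator \(g\).
To \(g\) we attach effective horizons \(T_0,T_1,\ldots\), independent of the
system. Each eigenvalue in the \(k\)-th Krylov layer equals an explicit multiple of
\(T_k^{2k+1}\), up to a factor between \(e^{-CT_k}\) and \(e^{CT_k}\), where \(C\)
depends only on \((A,B)\). Regressivity is not assumed, and there is no bound on
the number of atoms, their masses or the total mass. Up to constants depending only
on \(k\), the horizon \(T_k\) is given by an extremal problem over partitions of the
time interval. For Kalman-controllable pairs we obtain a necessary and sufficient
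condition for uniform coercivity and the leading term of every blow-up of the
worst-case energy. For purely atomic derivators with the threshold number of atoms,
if only the \(\ell\)-th mass \(\delta_\ell\) vanishes and the others have positive
finite limits, this energy is asymptotic to an explicit multiple of
\(\delta_\ell^{-(2\ell-1)}\). The reachability classification is also extended to all
derivators and to bounded operators on Banach spaces.
\end{abstract}

\section{Introduction}

In a Stieltjes control system
\begin{equation}\label{eq:system}
 x'_g(t)=Ax(t)+Bu(t),\qquad t\in[t_0,t_1),
\end{equation}
time is measured by the Lebesgue--Stieltjes measure \(\mu_g\) of a nondecreasing
left-continuous function \(g\). Differential equations, difference equations with
variable steps and mixtures of the two all have this form \citep{FrigonPouso2017}.
We take \(A\in\R^{n\times n}\) and \(B\in\R^{n\times m}\) constant, and we measure
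controls in \(L^2(\mu_g)\).

\citet{Fernandez2026} proved that, when \(\mu_g\) consists of exactly \(N\) atoms, the
reachable subspace of \eqref{eq:system} is
\[
 \cK_N=\Ran B+\Ran AB+\cdots+\Ran A^{N-1}B .
\]
The same paper recovers the Kalman criterion for regressive systems whose derivator
is continuous and nonconstant on some interval. It also shows that, when \(N\) is the
controllability index, the Gramian degenerates if exactly one mass tends to zero
while the others have positive finite limits. That argument rests on continuity of
eigenvalues and gives no rate. For \(g(t)=t\), by contrast, the cost of fast controls
has been known since \citet{Seidman1988}, and \citet{TrelatZuazua2026} have obtained
two-term small-time expansions of all the eigenvalues for a single input.

The atomic classification says how many eigenvalues of the Gramian are positive. We
ask how large each of them is, for every derivator. Small-time expansions do not
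answer this question, because an eigenvalue can tend to zero while the total mass of
\(\mu_g\) stays fixed or tends to infinity. The answer also depends on the order in
which the atoms occur.

\subsection{Main contributions and earlier work}

Our first result is a spectral estimate that is uniform over all derivators. Let
\(r_k=\dim\cK_k\), and let \(\sigma_{k,1}\ge\sigma_{k,2}\ge\cdots\) be the nonzero
singular values of the projection of \(A^kB\) onto \(\cK_k^\perp\). We define numbers
\(T_k=T_k(g)\) by a scalar least-squares problem that does not involve \((A,B)\).
Theorem~\ref{thm:main} states that the eigenvalues of the Gramian \(W_g\), in
decreasing order, satisfy
\[
 e^{-CT_k}\le
 \frac{\lambda_{r_k+i}(W_g)}{\kappa_k\,\sigma_{k,i}^2\,T_k^{2k+1}}
 \le e^{CT_k},
 \qquad \kappa_k=\frac{(k!)^2}{(2k)!\,(2k+1)!},
\]
when \(T_k>0\), and that \(\lambda_{r_k+i}(W_g)=0\) when \(T_k=0\). The constant \(C\)
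depends only on \((A,B)\); we do not make it explicit. The ratio therefore tends to
one whenever \(T_k\to0\), however the derivator degenerates. In general the relative
error \(O(T_k)\) cannot be replaced by \(o(T_k)\).

Our second result computes the size of \(T_k\) from the measure. Put
\begin{equation}\label{eq:Pi}
 \Pi_k=\sup_{J_1<\cdots<J_k}\ \prod_{j=1}^k\mu_g(J_j)^{2j-1},
 \qquad \Pi_0=1,
\end{equation}
where the \(J_j\) are disjoint subintervals of \([t_0,t_1)\), possibly singletons,
listed chronologically. Theorem~\ref{thm:partition} shows that, when \(\Pi_{k+1}>0\),
\(T_k^{2k+1}\) and \(\Pi_{k+1}/\Pi_k\) agree up to factors depending only on \(k\).
Otherwise \(T_k=0\).

The third group of results consists of consequences. For a Kalman-controllable pair
we characterize the families of derivators with uniformly coercive Gramians and find
the leading term of the worst-case energy whenever it diverges
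(Corollary~\ref{cor:energy}). With the threshold number of atoms this term is an
explicit rational function of the masses, and any number of them may vanish at
different speeds (Corollary~\ref{cor:atoms}). Theorem~\ref{thm:reach} contains both
classifications of \citet{Fernandez2026}, removes regressivity, and covers bounded
operators on Banach spaces. For controllability index two we also solve, to leading
order in a small total mass, the mass-allocation problem proposed in that paper.

Section~\ref{sec:prelim} fixes the notation and defines the effective horizons.
Section~\ref{sec:related} describes related results and the origin of the tools.
Section~\ref{sec:horizons} proves the estimates that involve only the derivator.
Section~\ref{sec:control} applies them to the control system, and the last section
lists what remains open.

\section{Preliminaries}\label{sec:prelim}

Let \(I=[t_0,t_1)\) be a bounded interval and let \(\mu\) be the restriction of
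\(\mu_g\) to \(I\), so that \(\mu([a,b))=g(b)-g(a)\). We write \(M=\mu(I)\),
\(\Delta g(\tau)=\mu(\{\tau\})\), and \(\mu^{\mathrm c}\) for the non-atomic part of
\(\mu\). If \(\mu\) is carried by a finite set, \(N=N(g)\) is its number of atoms.
Otherwise \(N=\infty\). Thus \(\Pi_k>0\) exactly when \(k\le N\).

The symbols \(\norm{\cdot}_p\) and \(\ip{\cdot}{\cdot}\) refer to \(L^p(\mu)\) and
\(L^2(\mu)\), and \(|\cdot|\) is the Euclidean norm. By \(C_k\) we denote positive
constants that depend only on \(k\) and may change from line to line. For power
series, \(\sum a_lz^l\ll\sum b_lz^l\) means that \(|a_l|\le b_l\) for all \(l\).

\subsection{Monomials and exponentials}

The Volterra operators
\[
 (Vf)(s)=\int_{(s,t_1)}f\,d\mu,\qquad (V^*f)(t)=\int_{[t_0,t)}f\,d\mu
\]
are adjoint to each other in \(L^2(\mu)\). Set
\[
 e_l=V^l1,\qquad \cP_k=\Span\{e_0,\ldots,e_{k-1}\},\qquad \cP_0=\{0\}.
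\]
For a Borel set \(X\subset I\), define the entire function
\[
 \cE_X(z)=e^{z\mu^{\mathrm c}(X)}\prod_{\tau\in X}\bigl(1+z\Delta g(\tau)\bigr).
\]
For disjoint sets, \(\cE_{X\cup Y}=\cE_X\cE_Y\).

\begin{lemma}[Expansion of the exponential]\label{lem:exp}
For \(r\le s\) in \(I\) and every Borel set \(X\subset I\),
\begin{gather}
 \cE_{(s,t_1)}(z)=\sum_{l\ge0}e_l(s)z^l,\qquad
 \cE_{[r,s]}(z)=1+z\int_{[r,s]}\cE_{(x,s]}(z)\,d\mu(x),\label{eq:exp-id}\\
 \cE_X(z)\ll e^{\mu(X)z},\qquad
 \frac1{\cE_X(z)}\ll\frac1{1-\mu(X)z}.\label{eq:majorants}
\end{gather}
Moreover, \(0\le e_l\le M^l/l!\), and \(e_l=0\) \(\mu\)-almost everywhere if \(l\ge N\).
\end{lemma}

\begin{proof}
Fix \(j\) atoms in \(X\). Consider the strictly increasing \(l\)-tuples made of these
atoms and \(l-j\) non-atomic points of \(X\). Their \(\mu^{\otimes l}\)-measure is the
product of the \(j\) masses times \(\mu^{\mathrm c}(X)^{l-j}/(l-j)!\). Summing over the
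choices of atoms shows that the coefficient of \(z^l\) in \(\cE_X\) is
\(\mu^{\otimes l}\{s_1<\cdots<s_l\text{ in }X\}\). Fubini's theorem now gives
\eqref{eq:exp-id}.

The first majorization follows from \(1+\delta z\ll e^{\delta z}\). The second follows
by exponentiating \(-\log\cE_X(z)\ll\sum_{p\ge1}\mu(X)^pz^p/p\). The bound on \(e_l\) is
a case of the first. Finally,
\(\int e_l\,d\mu=\mu^{\otimes(l+1)}\{s_0<\cdots<s_l\}\), which is zero if \(l\ge N\).
\end{proof}

\subsection{Endpoint operator and effective horizons}

A solution of \eqref{eq:system} is a function satisfying
\(x(t)=x_0+\int_{[t_0,t)}(Ax+Bu)\,d\mu\) on \([t_0,t_1]\). In terms of \(w=Ax+Bu\), this
reads \(w=Ax_0+Bu+AV^*w\). The norm of \((V^*)^l\) on \(L^1(\mu)\) is at most
\(M^l/l!\), so the Neumann series gives a unique solution, without regressivity. For
\(x_0=0\), the terminal state is
\begin{equation}\label{eq:L}
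 Lu=\sum_{l\ge0}A^lB\int_Ie_l\,u\,d\mu=\int_I\cE_{(s,t_1)}(A)Bu(s)\,d\mu(s).
\end{equation}
This is the forward formula of \citet{Fernandez2026}. The reachable subspace is
\(\cR_g=\Ran L\), and the Gramian is \(W_g=LL^*\). The system is exactly controllable
when \(L\) is onto. In that case the least value of \(\norm u_2^2\) subject to
\(Lu=d\) is \(d^\top W_g^{-1}d\). The worst-case energy over unit displacements is then
\(\norm{W_g^{-1}}=1/\lambda_n(W_g)\).

We put \(\cK_0=\{0\}\) and \(\cK_\infty=\bigcup_k\cK_k\). By \eqref{eq:L} and
Lemma~\ref{lem:exp},
\begin{equation}\label{eq:easy}
 \cR_g\subset\cK_N .
\end{equation}

\begin{definition}\label{def:T}
Let \(\psi_k\) be the orthogonal projection of \(e_k\) onto \(\cP_k^\perp\), and let
\(h_k=\norm{\psi_k}_2=\dist(e_k,\cP_k)\). The \emph{effective horizon of order \(k\)}
is the number \(T_k\ge0\) defined by
\[
 h_k^2=\kappa_kT_k^{2k+1}.
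\]
\end{definition}

Always \(T_0=M\), and \(T_k=0\) for \(k\ge N\). If \(g(t)=t\), then \(\psi_k\) is a
multiple of a shifted Legendre polynomial, and the choice of \(\kappa_k\) gives
\(T_k=t_1-t_0\) for all \(k\).

\section{Connections with related results}\label{sec:related}

\paragraph{Continuous-time systems.}
For \(g(t)=t\) and a short horizon \(T\), the leading term of the control cost is due
to \citet{Seidman1988}. For a controllable single-input pair,
\citet[Theorem~1]{TrelatZuazua2026} prove, in our notation, that
\[
 \lambda_{k+1}=\kappa_k\sigma_{k,1}^2T^{2k+1}
 \bigl(1+T\xi^\top A\xi+O(T^2)\bigr),
\]
where \(\xi\) is a unit vector in \(\cK_{k+1}\cap\cK_k^\perp\). They also review the
earlier leading-order results. In that setting their theorem is more precise than
ours. Since \(\xi^\top A\xi\) need not vanish, it shows that the order of the error in
Theorem~\ref{thm:main} is optimal for every \(k\). What we add is that the same
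leading constants govern all derivators, with any number of inputs, once \(T\) is
replaced by \(T_k\).

\paragraph{Systems on time scales.}
The substitution \(y=g(t)\) relates \eqref{eq:system} to a delta equation on the
closure of \(g([t_0,t_1])\). Conversely, every compact time scale comes from a
derivator, so our estimates apply to it. Kalman rank criteria on time scales were
proved by \citet{BartosiewiczPawluszewicz2006}, \citet{DavisEtAl2009} and
\citet{BohnerWintz2012}. The finite-dimensional rank criterion contained in
Theorem~\ref{thm:reach} is their Stieltjes counterpart.

\paragraph{Bounded operators on Banach spaces.}
For \(g(t)=t\), approximate controllability is equivalent to density of \(\cK_\infty\);
see \citet{Triggiani1975}. Exact controllability is equivalent to some \(\cK_k\) being
the whole space \citep{KorobovRabah1979}. Theorem~\ref{thm:reach} gives the
corresponding statements for every derivator.

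\paragraph{Tools.}
The functions \(e_l\) are backward versions of the time-scale and Stieltjes monomials
\citep{BohnerPeterson2001,CoraFernandezTojo2023}. The determinant recursion in
Lemma~\ref{lem:det} is a standard device of total positivity \citep{Karlin1968}, and
part (ii) of that lemma is an analogue of Bernstein's comparison theorem for best
approximation. The controls in Lemma~\ref{lem:controls} are iterated integrals of one
scalar function, in the spirit of flatness-based motion planning
\citep{FliessEtAl1995}. Corollary~\ref{cor:atoms} uses the Newton basis of
\citet{Fernandez2026}.

\section{Estimates for the effective horizons}\label{sec:horizons}

No constant in this section depends on \(g\) or \(I\). For \(k<N\) we write
\(\Lambda_k=\Pi_{k+1}/\Pi_k>0\).

\subsection{Gram determinants}

Let \(D_k\) be the Gram determinant of \(e_0,\ldots,e_{k-1}\), with \(D_0=1\). Then
\(D_{k+1}=h_k^2D_k\).

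\begin{lemma}[Lower bound and comparison]\label{lem:det}
The following statements hold.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item \(D_k\ge C_k^{-1}\Pi_k\). In particular, \(h_k>0\) for \(k<N\).
\item If \(k<N\) and \(f\) is bounded and Borel measurable, then
\(\dist(V^kf,\cP_k)\le h_k\sup|f|\).
\end{enumerate}
\end{lemma}

\begin{proof}
For \(s_1<\cdots<s_k\), let \(\Theta_k^f(s)\) be the determinant whose rows are the
values of \(V^{k-1}f,e_{k-2},\ldots,e_0\) at these points, with \(\Theta_1^f=f\).
Subtract from each column the next one, and use
\((Vv)(s_j)-(Vv)(s_{j+1})=\int_{(s_j,s_{j+1}]}v\,d\mu\). Expansion along the last row
gives
\begin{equation}\label{eq:recursion}
 \Theta_k^f(s)=\int_{(s_1,s_2]\times\cdots\times(s_{k-1},s_k]}
 \Theta_{k-1}^f\,d\mu^{\otimes(k-1)}.
\end{equation}
By induction, \(|\Theta_k^f|\le\Theta_k^1\sup|f|\). By the integral Cauchy--Binet
formula, the Gram determinant of the row functions is
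\(\int_{s_1<\cdots<s_k}(\Theta_k^f)^2\,d\mu^{\otimes k}\). Applying this with \(k+1\)
points, we obtain
\[
 D_k\dist(V^kf,\cP_k)^2\le D_{k+1}\sup|f|^2 .
\]
Thus (ii) follows from (i).

To prove (i), iterate \eqref{eq:recursion}. It shows that \(\Theta_k^1(s)\) is the
product measure of the set of arrays \((x_{j,p})_{1\le p<j\le k}\) satisfying
\[
 x_{j-1,p-1}<x_{j,p}\le x_{j,p-1},\qquad\text{where }x_{j,0}=s_j .
\]
Let \(J_1<\cdots<J_k\) and \(s_j\in J_j\). The inequalities hold whenever, for every
\(j\), the points \(x_{j,p}\) lie in \(J_j\) and
\(s_j\ge x_{j,1}\ge\cdots\ge x_{j,j-1}\). By symmetry,
\[
 \Theta_k^1(s)\ge\prod_{j=1}^k\frac{\mu(J_j\cap[t_0,s_j])^{j-1}}{(j-1)!}.
\]
The integral \(\int_{J_j}\mu(J_j\cap[t_0,s])^{2j-2}\,d\mu(s)\) is the measure of the
\((2j-1)\)-tuples in \(J_j\) whose first coordinate is maximal. Hence it is at least
\(\mu(J_j)^{2j-1}/(2j-1)\). Integrating \((\Theta_k^1)^2\) over
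\(J_1\times\cdots\times J_k\) and taking the supremum proves (i).
\end{proof}

\subsection{Extremal partitions and factorization of the propagator}

The next lemma selects \(k\) points. We then factor out of the propagator the
exponential of all the mass lying outside them.

\begin{lemma}[Medians of a nearly extremal partition]\label{lem:medians}
Let \(1\le k<N\). There are points \(c_1<\cdots<c_k\) in \(I\) and positive numbers
\(d_j\ge\Delta g(c_j)\) with the following property. Put \(X_0=[t_0,c_1)\) and
\(X_i=(c_i,c_{i+1})\) for \(1\le i\le k\), where \(c_{k+1}=t_1\), and let
\[
 \Gamma_i=\mu(X_0\cup\cdots\cup X_i),\qquad q_i=\prod_{j=i+1}^kd_j .
\]
Then, for \(0\le i\le k\),
\begin{equation}\label{eq:medians}
 \Gamma_i\le C_kd_j\quad(i<j\le k),\qquad
 q_i^2\,\Gamma_i^{2i+1}\le C_k\Lambda_k .
\end{equation}
\end{lemma}

\begin{proof}
Choose intervals \(J_1<\cdots<J_k\) whose masses \(d_j\) satisfy
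\(\prod_jd_j^{2j-1}\ge\Pi_k/2\). After enlarging them, we may assume that they
partition \(I\). Let \(c_j\in J_j\) be a median of \(\mu|_{J_j}\). Thus both
\(J_j\cap[t_0,c_j]\) and \(J_j\cap[c_j,t_1)\) have mass at least \(d_j/2\). Put
\(\gamma_i=\mu(X_i)\), and fix \(i\) with \(\gamma_i>0\).

Remove \(X_i\) from the intervals that it meets and insert it as a new interval. It
occupies position \(i+1\), and the exponent of each later interval increases by two.
The only masses that can decrease are those of \(J_i\) and \(J_{i+1}\), when these
exist, and each loses at most a factor two. Their new exponents are \(2i-1\) and
\(2i+3\). The product is therefore multiplied by at least
\((\gamma_i/8)^{2i+1}q_i^2\). Since the new product is at most \(\Pi_{k+1}\),
\begin{equation}\label{eq:insert}
 (\gamma_i/8)^{2i+1}q_i^2\le2\Lambda_k .
\end{equation}

We claim that
\begin{equation}\label{eq:exchange}
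 \gamma_i\le16d_j\qquad(j>i).
\end{equation}
Otherwise, let \(j>i\) be the first index with \(d_j<\gamma_i/16\). Insert \(X_i\) as
before and discard what remains of \(J_j\). This leaves \(k\) ordered intervals, and
the original product is multiplied by at least
\[
 (\gamma_i/8)^{2i+1}\,d_j^{-(2j-1)}\prod_{i<l<j}d_l^2
 >(\gamma_i/8)^{2i+1}(\gamma_i/16)^{-(2i+1)}\ge2 .
\]
The new product exceeds \(\Pi_k\), which is impossible.

Both \eqref{eq:insert} and \eqref{eq:exchange} are trivial when \(\gamma_i=0\). Given
\(i\), choose \(i'\le i\) with \(\gamma_{i'}\) maximal. Then
\(\Gamma_i\le(k+1)\gamma_{i'}\), and \eqref{eq:exchange} gives the first inequality in
\eqref{eq:medians}. It also gives
\(q_i^2\gamma_{i'}^{2i+1}\le16^{2k}q_{i'}^2\gamma_{i'}^{2i'+1}\). The second inequality
now follows from \eqref{eq:insert}.
\end{proof}

\begin{proposition}[Factorization of the propagator]\label{prop:factor}
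Let \(0\le k<N\). There are a set \(S\subset I\) of \(k\) points and functions
\(b_0,\ldots,b_{k-1}\in\cP_k\) and \(\rho_0,\rho_1,\ldots\) such that, for all
\(s\in I\) and \(z\in\mathbb C\),
\begin{equation}\label{eq:factor}
 \cE_{(s,t_1)}(z)=\cE_{I\setminus S}(z)\sum_{l<k}b_l(s)z^l
 +\sum_{j\ge0}\rho_j(s)z^{k+j}.
\end{equation}
With \(\omega=\mu(I\setminus S)\), they satisfy
\[
 \omega^{2k+1}\le C_k\Lambda_k,\qquad
 \norm{\rho_j}_2\le C_k\Lambda_k^{1/2}\,\frac{\omega^j}{j!}.
\]
\end{proposition}

\begin{proof}
For \(k=0\) we have \(\Lambda_0=M\), and we take \(S=\varnothing\), \(\rho_j=e_j\). For
\(k\ge1\), take \(S=\{c_1,\ldots,c_k\}\) from Lemma~\ref{lem:medians}. The bound on
\(\omega=\Gamma_k\) is the case \(i=k\) of \eqref{eq:medians}.

Define \(b_l(s)\), \(l\ge0\), as the Taylor coefficients of
\(\cE_{(s,t_1)}/\cE_{I\setminus S}\). By \eqref{eq:exp-id}, \(b_l\in\cP_{l+1}\). Fix
\(s\), and put
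\[
 X=[t_0,s]\setminus S,\qquad Y=(s,t_1)\setminus S,\qquad
 \Gamma=\mu(X),\qquad p=\cE_{S\cap(s,t_1)}.
\]
The polynomial \(p\) has degree at most \(k\) and nonnegative coefficients. By
\eqref{eq:majorants},
\[
 \sum_lb_l(s)z^l=\frac{p(z)}{\cE_X(z)}\ll\frac{p(z)}{1-\Gamma z}
 =:\sum_l\beta_l(s)z^l,
\]
and \(\Gamma\beta_l\le\beta_{l+1}\). The remainder in \eqref{eq:factor} is the entire
function
\[
 \cE_Y(z)\Bigl[p(z)-\cE_X(z)\sum_{l<k}b_l(s)z^l\Bigr].
\]
The bracket has no terms of degree below \(k\), and its coefficient of \(z^k\) is
\(b_k(s)\). For \(j\ge1\), its coefficient of \(z^{k+j}\) has modulus at most
\[
 \sum_{l<k}\beta_l\frac{\Gamma^{k+j-l}}{(k+j-l)!}\le k\beta_k\frac{\Gamma^j}{j!}.
\]
Since \(\Gamma+\mu(Y)=\omega\), multiplication by \(\cE_Y\) gives
\(|\rho_j(s)|\le k\beta_k(s)\omega^j/j!\).

It remains to estimate \(\norm{\beta_k}_2\). If \(s\in X_i\), then
\(\Gamma\le\Gamma_i\). If \(s=c_i\), then \(\Gamma=\Gamma_{i-1}\). In both cases
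\(p\ll\prod_{j>i}(1+d_jz)\), so \eqref{eq:medians} yields
\[
 \beta_k(s)\le\sum_{Z\subset\{i+1,\ldots,k\}}\Gamma^{k-\#Z}\prod_{j\in Z}d_j
 \le C_kq_i\Gamma^i .
\]
Consequently,
\[
 \norm{\beta_k}_2^2\le C_k\sum_{i=0}^kq_i^2\Gamma_i^{2i+1}
 +C_k\sum_{i=1}^kd_iq_i^2\Gamma_{i-1}^{2i}.
\]
Because \(\Gamma_{i-1}\le C_kd_i\), each term of the second sum is at most
\(C_kq_{i-1}^2\Gamma_{i-1}^{2i-1}\). Thus \(\norm{\beta_k}_2^2\le C_k\Lambda_k\) by
\eqref{eq:medians}.
\end{proof}

\begin{theorem}[Partition formula for the effective horizons]\label{thm:partition}
For every derivator and every \(k<N\),
\[
 C_k^{-1}\frac{\Pi_{k+1}}{\Pi_k}\le T_k^{2k+1}\le C_k\frac{\Pi_{k+1}}{\Pi_k}.
\]
The objects in Proposition~\ref{prop:factor} therefore satisfy
\begin{equation}\label{eq:rho}
 \mu(I\setminus S)\le C_kT_k,\qquad
 \norm{\rho_j}_2\le C_kh_k\frac{(C_kT_k)^j}{j!}.
\end{equation}
\end{theorem}

\begin{proof}
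Comparing coefficients in \eqref{eq:factor} shows that
\begin{equation}\label{eq:congruence}
 e_{k+j}-\rho_j\in\cP_k\qquad(j\ge0).
\end{equation}
Hence \(h_k^2\le\norm{\rho_0}_2^2\le C_k\Lambda_k\). Multiplying these bounds for the
orders \(0,\ldots,k-1\) gives \(D_k\le C_k\Pi_k\). Lemma~\ref{lem:det}(i) then gives
\(h_k^2=D_{k+1}/D_k\ge C_k^{-1}\Lambda_k\).
\end{proof}

For \(k<N\), define
\[
 F_k(z)=h_k^{-2}\sum_{j\ge0}\ip{e_{k+j}}{\psi_k}z^j .
\]
Then \(F_k(0)=1\). By \eqref{eq:rho} and \eqref{eq:congruence},
\begin{equation}\label{eq:F}
 F_k(z)-1\ll C_k\bigl(e^{C_kT_kz}-1\bigr).
\end{equation}

\subsection{Functions with vanishing moments}

We show that a function orthogonal to \(\cP_k\) obeys the estimates that it would
obey on a time interval of mass \(C_kT_k\), whatever the value of \(M\).

\begin{lemma}[Separation of large atoms]\label{lem:gap}
Suppose that \(\#S\le k\) and \(\mu(I\setminus S)\le\theta\), where \(\theta>0\). Then
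there are \(S'\subset S\) and \(a\in[32\theta,33^{k+1}\theta]\) such that
\[
 \mu(I\setminus S')\le a/32,\qquad \Delta g(\tau)\ge a\quad(\tau\in S').
\]
\end{lemma}

\begin{proof}
Start with \(S_0=S\), and suppose that \(\mu(I\setminus S_j)\le33^j\theta\). If \(S_j\)
has a point of mass less than \(32\cdot33^j\theta\), remove it to obtain \(S_{j+1}\).
Then \(\mu(I\setminus S_{j+1})\le33^{j+1}\theta\). The process stops at some
\(j\le k\), and we take \(S'=S_j\) and \(a=32\cdot33^j\theta\).
\end{proof}

\begin{proposition}[Poincar\'e inequalities]\label{prop:poincare}
Let \(k<N\) and \(u\in\cP_k^\perp\). Then
\begin{equation}\label{eq:poincare}
 \norm u_1\le C_kT_k^{1/2}\norm u_2,\qquad
 \norm{(V^*)^iu}_2\le C_kT_k^i\norm u_2\quad(0\le i\le k).
\end{equation}
\end{proposition}

\begin{proof}
For \(k=0\) this is the Cauchy--Schwarz inequality. Let \(k\ge1\) and
\(\norm u_2=1\), and put \(w_i=(V^*)^iu\) and \(n_i=\norm{w_i}_1\). Then
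\(\norm{w_i}_\infty\le n_{i-1}\) for \(i\ge1\). Lemma~\ref{lem:det}(ii) gives
\[
 n_k=\sup_{|f|\le1}\ip u{V^kf}\le h_k .
\]
By \eqref{eq:rho}, Lemma~\ref{lem:gap} applies with \(\theta=C_kT_k\). It yields
\(S'\) and a number \(a\) comparable to \(T_k\).

Let \(i<k\). For \(\tau\in S'\), let \(\tau'\) be the next point of \(S'\cup\{t_1\}\).
Then
\[
 \Delta g(\tau)w_i(\tau)=w_{i+1}(\tau')-w_{i+1}(\tau)-\int_{(\tau,\tau')}w_i\,d\mu .
\]
Here \(w_{i+1}(t_1)=\ip u{e_i}=0\), and
\(\sum_{\tau\in S'}|w_{i+1}(\tau)|\le n_{i+1}/a\). Summing over \(S'\) gives
\[
 n_i\le2\int_{I\setminus S'}|w_i|\,d\mu+\frac2a\,n_{i+1}.
\]
The integral is at most \((a/32)^{1/2}\) for \(i=0\), and at most \(an_{i-1}/32\) for
\(i\ge1\). The numbers \(y_i=(8/a)^in_i\) therefore satisfy
\[
 y_0\le a^{1/2}+\tfrac14y_1,\qquad
 y_i\le\tfrac12y_{i-1}+\tfrac14y_{i+1}\quad(0<i<k),\qquad
 y_k\le C_kT_k^{1/2}.
\]
Their maximum is positive, so it can be attained only at \(i=0\) or \(i=k\). In either
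case it is at most \(C_kT_k^{1/2}\). Thus \(n_i\le C_kT_k^{i+1/2}\) for
\(0\le i\le k\). The case \(i=0\) is the first assertion. The second follows from
\(\norm{w_i}_2^2\le n_{i-1}n_i\).
\end{proof}

\subsection{A multiplier adapted to the least-squares residual}

The leading remainder \(\rho_0\) in \eqref{eq:factor} has the right order of
magnitude, but its norm need not be close to \(h_k\). To obtain exact constants, we
construct a multiplier whose leading remainder is close to \(\psi_k\).

\begin{proposition}[Adapted multiplier]\label{prop:multiplier}
Let \(k\ge0\) and \(R_0\ge1\). There are \(\varepsilon,C>0\), depending only on \(k\)
and \(R_0\), with the following property. If \(0<T_k\le\varepsilon\), there is a real
power series \(\alpha(z)=\sum_{i\ge0}\alpha_iz^i\) with
\begin{equation}\label{eq:alpha}
 \alpha_0=1,\qquad\sum_{i\ge1}|\alpha_i|R_0^i\le CT_k,
\end{equation}
such that the functions \(\chi_j=\sum_{i=0}^{k+j}\alpha_ie_{k+j-i}\) satisfy
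\begin{equation}\label{eq:chi}
\begin{gathered}
 \norm{\chi_0-\psi_k}_2+\sum_{j\ge1}R_0^j\norm{\chi_j}_2\le CT_k^{1/2}h_k,\\
 \sum_{j\ge1}R_0^j\,|\ip{\chi_j}{\psi_k}|\le CT_kh_k^2 .
\end{gathered}
\end{equation}
\end{proposition}

\begin{proof}
Put \(\theta=33^{-k-1}/R_0\). For small \(\varepsilon\), \eqref{eq:rho} gives
\(\mu(I\setminus S)\le\theta\). Take \(S'\) and \(a\) from Lemma~\ref{lem:gap}, and set
\(R=2/a\). Then \(2R_0\le R\le1/(16\theta)\). On the circle \(|z|=R\),
\[
 |1+z\Delta g(\tau)|\ge\tfrac12R\Delta g(\tau)\ge1\quad(\tau\in S'),\qquad
 |\cE_X(z)|\ge\tfrac12\quad(X\subset I\setminus S').
\]
The last bound follows from \eqref{eq:majorants}, since \(R\mu(X)\le1/16\). For
\(f\in L^1(\mu)\) and \(|z|=R\), define
\[
 (Y(z)f)(s)=-z\int_{[t_0,s]}\frac{f(r)}{\cE_{[r,s]}(z)}\,d\mu(r).
\]
This function is bounded by \(2R\norm f_1\) everywhere, and by
\(4\norm f_1/\Delta g(s)\) at \(s\in S'\). Hence
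\(\norm{Y(z)f}_2^2\le(R^2a/8+16k/a)\norm f_1^2\). The coefficients
\[
 Y_jf=\frac1{2\pi\mathrm i}\oint_{|z|=R}Y(z)f\,\frac{dz}{z^{j+1}},\qquad j\ge0,
\]
are real when \(f\) is real, and they satisfy
\begin{equation}\label{eq:Yj}
 \norm{Y_jf}_\infty+\norm{Y_jf}_2\le CR^{-j}\norm f_1 .
\end{equation}

Let \((Uf)(s)=-\int_{[t_0,s]}f\,d\mu=(Vf)(s)-\int_If\,d\mu\). Dividing the second
identity in \eqref{eq:exp-id} by \(\cE_{[r,s]}(z)\) gives
\[
 1-\frac1{\cE_{[r,s]}(z)}=z\int_{[r,s]}\frac{d\mu(x)}{\cE_{[r,x]}(z)}.
\]
By Fubini's theorem, \(Y(z)f=zU\bigl(f+Y(z)f\bigr)\). Consequently,
\begin{equation}\label{eq:chain}
 Y_1f=U(f+Y_0f),\qquad Y_{j+1}f=UY_jf\quad(j\ge1).
\end{equation}

Let \(Q\) be the orthogonal projection onto \(\cP_k^\perp\). For
\(f,f'\in\cP_k^\perp\), estimates \eqref{eq:Yj} and \eqref{eq:poincare} give
\[
 |\ip{Y_0f}{f'}|\le C\norm f_1\norm{f'}_1\le CT_k\norm f_2\norm{f'}_2 .
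\]
For small \(\varepsilon\), the operator \(QY_0\) thus has norm at most \(1/2\) on
\(\cP_k^\perp\). There is therefore \(f\in\cP_k^\perp\) with
\[
 f+QY_0f=\psi_k,\qquad \norm f_2\le2h_k,\qquad \norm f_1\le CT_k^{1/2}h_k .
\]
Define \(\chi_0=f+Y_0f\) and \(\chi_j=Y_jf\) for \(j\ge1\). Then
\(\chi_0-\psi_k=(\Id-Q)Y_0f\). Both inequalities in \eqref{eq:chi} follow from
\eqref{eq:Yj} and \(R\ge2R_0\); for the second we also use
\(\norm{\psi_k}_1\le C_kT_k^{1/2}h_k\).

Since \(\chi_0\in e_k+\cP_k\), we can write \(\chi_0=\sum_{i=0}^k\alpha_ie_{k-i}\) with
\(\alpha_0=1\). Put \(\alpha_{k+j+1}=-\int_I\chi_j\,d\mu\) for \(j\ge0\). By
\eqref{eq:chain}, \(\chi_{j+1}=V\chi_j+\alpha_{k+j+1}\), so every \(\chi_j\) has the
stated form. Taking inner products with \(\psi_k\) gives the identity of formal power
series
\[
 \alpha(z)F_k(z)=1+h_k^{-2}\sum_{j\ge1}\ip{\chi_j}{\psi_k}z^j .
\]
Consider the Banach algebra of series \(\sum a_jz^j\) with norm \(\sum|a_j|R_0^j\). By
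\eqref{eq:chi} and \eqref{eq:F}, both the right-hand side and \(F_k\) lie within
\(CT_k\) of \(1\) in this algebra. For small \(\varepsilon\) we may divide by \(F_k\),
which proves \eqref{eq:alpha}.
\end{proof}

\section{Exact controllability and control energy}\label{sec:control}

\subsection{Eigenvalues of the Gramian}

Let \(Q_k\) be the orthogonal projection of \(\R^n\) onto \(\cK_k^\perp\). The matrix
\(Q_kA^kB\) has range \(\cK_{k+1}\cap\cK_k^\perp\). Its nonzero singular values, in
decreasing order, are the numbers \(\sigma_{k,i}\), \(1\le i\le r_{k+1}-r_k\). Two short
lemmas precede the main theorem.

\begin{lemma}[Controls producing the Krylov directions]\label{lem:controls}
If \(0\le l\le k<N\) and \(v\in\R^m\), then
\[
 L\bigl[((V^*)^{k-l}\psi_k)\,v\bigr]=h_k^2F_k(A)A^lBv .
\]
In particular, \(F_k(A)\cK_{k+1}\subset\cR_g\).
\end{lemma}

\begin{proof}
By \eqref{eq:L}, the left-hand side is \(\sum_{p\ge0}\ip{e_{p+k-l}}{\psi_k}A^pBv\). The
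terms with \(p<l\) vanish because \(\psi_k\perp\cP_k\). The other terms give the
right-hand side.
\end{proof}

\begin{lemma}[Shortening the derivator]\label{lem:shorten}
If \(0<\varepsilon\le T_k(g)\), there is a derivator \(\tilde g\) such that
\(T_k(\tilde g)=\varepsilon\), \(W_{\tilde g}\le W_g\) and
\(\cR_{\tilde g}\subset\cR_g\).
\end{lemma}

\begin{proof}
For \(0\le y\le M\), let \(g_y=\max\{g,g(t_1)-y\}\), and let \(\mu_y\) be its measure on
\(I\). These measures increase with \(y\) from \(0\) to \(\mu\), and \(\mu_y(I)=y\). They
therefore depend continuously on \(y\) in total variation. For \(y>0\), put
\(t=\sup\{s\in I:g(s)\le g(t_1)-y\}\). Then \(\mu_y\) vanishes on \([t_0,t)\) and agrees
with \(\mu\) on \((t,t_1)\). Hence the monomials \(e_l\) of \(g_y\) and of \(g\) agree
\(\mu_y\)-almost everywhere.

It follows that \(W_{g_y}\) and \(W_g\) are the integrals of one positive semidefinite
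matrix function against \(\mu_y\) and \(\mu\), so \(W_{g_y}\le W_g\). A state reached
for \(g_y\) with the control \(u\) is reached for \(g\) with the control
\(u\,d\mu_y/d\mu\).

Finally, \(h_k(g_y)^2\) is the infimum over \(a_0,\ldots,a_{k-1}\) of
\(\int|e_k-\sum_{l<k}a_le_l|^2\,d\mu_y\). It is nonnegative and upper semicontinuous in
\(y\), hence continuous at its zeros. At a point where it is positive we have
\(k<N(g_y)\), so \(D_k(g_y)>0\). Near such a point it equals the continuous function
\(D_{k+1}(g_y)/D_k(g_y)\). The intermediate value theorem provides \(y\) with
\(T_k(g_y)=\varepsilon\).
\end{proof}

\begin{theorem}[Gramian spectrum for an arbitrary derivator]\label{thm:main}
For every constant pair \(A\in\R^{n\times n}\), \(B\in\R^{n\times m}\), there is
\(C=C(A,B)>0\) with the following property. For every derivator \(g\), every interval
\([t_0,t_1)\), every \(k\ge0\) and every \(1\le i\le r_{k+1}-r_k\),
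\begin{equation}\label{eq:main}
 e^{-CT_k}\kappa_k\sigma_{k,i}^2T_k^{2k+1}
 \le\lambda_{r_k+i}(W_g)\le
 e^{CT_k}\kappa_k\sigma_{k,i}^2T_k^{2k+1},
\end{equation}
and also
\begin{equation}\label{eq:floor}
 \lambda_{r_k+i}(W_g)\ge C^{-1}\min\{1,T_k\}^{2k+1}.
\end{equation}
The remaining \(n-r_n\) eigenvalues are zero.
\end{theorem}

\begin{proof}
The last assertion follows from \eqref{eq:easy}. There are finitely many admissible
pairs \((k,i)\), so we fix one and write
\[
 T=T_k,\quad h=h_k,\quad \psi=\psi_k,\quad \sigma=\sigma_{k,i},\quad
 \lambda=\lambda_{r_k+i}(W_g).
\]
If \(T=0\), then \(k\ge N\), and \(\lambda=0\) by \eqref{eq:easy}. Assume \(T>0\). Below,
\(C\) and the small threshold \(\varepsilon\in(0,1]\) depend only on \((A,B)\). Let
\(\xi_1,\xi_2,\ldots\) be orthonormal left singular vectors of \(Q_kA^kB\) for
\(\sigma_{k,1},\sigma_{k,2},\ldots\). They belong to \(\cK_k^\perp\).

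We first prove the lower bound for \(T\le\varepsilon\). Let
\(E=\cK_k\oplus\Span\{\xi_1,\ldots,\xi_i\}\). For \(x\in E\), the minimum-norm solution
\(v_k\) of \(Q_kA^kBv_k=Q_kx\) satisfies \(|v_k|\le|x|/\sigma\), and
\(x-A^kBv_k\in\cK_k\). Hence \(x=\sum_{l=0}^kA^lBv_l\), where the \(v_l\) can be chosen
linearly in \(x\) with \(|v_l|\le C|x|\). Put
\[
 u_x=\sum_{l=0}^k\bigl((V^*)^{k-l}\psi\bigr)v_l .
\]
Lemma~\ref{lem:controls} and \eqref{eq:F} give
\(|Lu_x|=h^2|F_k(A)x|\ge h^2(1-CT)|x|\). Proposition~\ref{prop:poincare} gives
\(\norm{u_x}_2\le h(\sigma^{-1}+CT)|x|\). For small \(\varepsilon\), the controls
\(u_x\) thus form a space of dimension \(r_k+i\). The max--min principle for the
singular values of \(L\) yields
\begin{equation}\label{eq:lower}
 \lambda\ge\sigma^2h^2(1-CT).
\end{equation}

For the upper bound when \(T\le\varepsilon\), apply
Proposition~\ref{prop:multiplier} with \(R_0=1+\norm A\), and put
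\(Z=\alpha(A^\top)\). Then \(\norm{Z-\Id}\le CT\). Let \(E'\) be the orthogonal
complement of \(\cK_k\oplus\Span\{\xi_1,\ldots,\xi_{i-1}\}\). For \(\zeta\in E'\), the
vectors \(y_l=B^\top(A^\top)^l\zeta\) satisfy \(y_l=0\) for \(l<k\), and
\(|y_k|\le\sigma|\zeta|\). By \eqref{eq:L} and absolute convergence,
\[
 L^*Z\zeta=\sum_{l,p\ge0}\alpha_pe_l\,y_{l+p}
 =\sum_{j\ge0}\chi_j\,y_{k+j}=\psi y_k+\eta,
\]
where \(\eta=(\chi_0-\psi)y_k+\sum_{j\ge1}\chi_jy_{k+j}\). The function
\(\chi_0-\psi\) lies in \(\cP_k\), so it is orthogonal to \(\psi\). Hence
\eqref{eq:chi} gives
\[
 \norm\eta_2^2+|\ip{\psi y_k}{\eta}|\le CTh^2|\zeta|^2 .
\]
Therefore \(\norm{L^*Z\zeta}_2^2\le\sigma^2h^2(1+CT)|Z\zeta|^2\). For small
\(\varepsilon\), the space \(ZE'\) has dimension \(n-r_k-i+1\). The min--max principle
yields
\begin{equation}\label{eq:upper}
 \lambda\le\sigma^2h^2(1+CT).
\end{equation}
Fix \(\varepsilon\) so that \(C\varepsilon\le1/2\) in \eqref{eq:lower}. Since
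\(h^2=\kappa_kT^{2k+1}\), estimates \eqref{eq:lower} and \eqref{eq:upper} prove
\eqref{eq:main} and \eqref{eq:floor} for \(T\le\varepsilon\).

Now let \(T>\varepsilon\). Applying \eqref{eq:lower} to the derivator of
Lemma~\ref{lem:shorten} gives
\(\lambda\ge\frac12\kappa_k\sigma^2\varepsilon^{2k+1}\). This proves \eqref{eq:floor}.
It also proves the lower bound in \eqref{eq:main}, because
\(2(T/\varepsilon)^{2k+1}\le e^{(2k+2)T/\varepsilon}\). For the upper bound, evaluate
\eqref{eq:factor} at \(A\) and insert the result in \eqref{eq:L}:
\[
 Lu=\cE_{I\setminus S}(A)\sum_{l<k}A^lB\int_Ib_l\,u\,d\mu
 +\sum_{j\ge0}A^{k+j}B\int_I\rho_j\,u\,d\mu .
\]
The first term is an operator of rank at most \(r_k\). By \eqref{eq:rho}, the second
has norm at most \(Che^{CT}\). Thus
\(\lambda\le\lambda_{r_k+1}(W_g)\le C^2h^2e^{2CT}\). Since \(T>\varepsilon\), the factor
\(C^2/\sigma^2\) can be absorbed into the exponential.
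\end{proof}

Counting the positive eigenvalues in \eqref{eq:main} and using \eqref{eq:easy} gives
\(\cR_g=\cK_N\) for every derivator. For finite \(N\), this is the atomic
classification of \citet{Fernandez2026}.

\subsection{Reachable subspace in Banach spaces}

In this subsection only, the state space \(\X\) and the input space are real Banach
spaces, \(A\) and \(B\) are bounded operators, and controls belong to the Bochner
space \(L^2(\mu)\). The series \eqref{eq:L} converges in operator norm. The proofs of
\eqref{eq:easy}, of Lemma~\ref{lem:controls} and of the inclusion in
Lemma~\ref{lem:shorten} are unchanged.

\begin{theorem}[Reachability for an arbitrary derivator]\label{thm:reach}
For constant bounded \(A,B\) and every derivator, the following statements hold.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item \(\cR_g\) is a dense subspace of \(\cK_N\). The two spaces are equal if
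\(N<\infty\) or \(\dim\X<\infty\).
\item \(\cR_g=\X\) if and only if \(\cK_k=\X\) for some finite \(k\le N\).
\end{enumerate}
\end{theorem}

\begin{proof}
The case \(N=0\) is trivial. Let \(k<N\) and \(0<\delta<1\). Lemmas~\ref{lem:shorten}
and~\ref{lem:controls}, together with \eqref{eq:F}, provide an operator \(Z\) such
that
\[
 \norm{Z-\Id}\le\delta,\qquad Z\cK_{k+1}\subset\cR_g .
\]
Letting \(\delta\to0\) and using \eqref{eq:easy} proves density. Equality follows when
\(\dim\X<\infty\). If \(N<\infty\), then \(F_{N-1}=1\) by Lemma~\ref{lem:exp}, and
Lemma~\ref{lem:controls} gives equality directly.

Since \(Z\) is invertible, \(\cK_{k+1}=\X\) implies \(\cR_g=\X\). Conversely, suppose
that \(L\) is onto. If \(N<\infty\), then \(\cK_N=\X\) by \eqref{eq:easy}. If
\(N=\infty\), we use the fact that the surjective operators between two Banach spaces
form an open set. Some partial sum of \eqref{eq:L} is then onto, and its range lies in
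some \(\cK_k\).
\end{proof}

\subsection{Degeneration of the worst-case energy}

We return to \(\R^n\). Let \((A,B)\) be Kalman controllable, with controllability
index \(\nu=\min\{k:\cK_k=\R^n\}\). Let \(\sigma_*\) be the smallest nonzero singular
value of \(Q_{\nu-1}A^{\nu-1}B\).

\begin{corollary}[Uniform coercivity and blow-up]\label{cor:energy}
For a Kalman-controllable pair, the following statements hold.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item Over any family of derivators, \(\inf\lambda_n(W_g)>0\) if and only if
\(\inf T_{\nu-1}(g)>0\). This holds, in particular, if there is \(\delta>0\) such that
\(\mu_g(I\setminus S)\ge\delta\) for all members of the family and all sets \(S\) of
\(\nu-1\) points.
\item Along a sequence of derivators with \(N\ge\nu\), the worst-case energy tends to
infinity if and only if \(T_{\nu-1}\to0\). In that case
\[
 \norm{W_g^{-1}}=\frac{1+O(T_{\nu-1})}{\sigma_*^2\,h_{\nu-1}^2}.
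\]
\end{enumerate}
\end{corollary}

\begin{proof}
Apply \eqref{eq:main} and \eqref{eq:floor} with \(k=\nu-1\) and \(r_k+i=n\). The
sufficient condition in (i) forces \(N\ge\nu\), and \eqref{eq:rho} then gives
\(\delta\le C_kT_k\).
\end{proof}

Thus \(\nu\) atoms of mass at least \(\delta\) give a uniform energy bound, whatever
else the measure contains and however large its masses are. At the threshold
\(N=\nu\), the leading term is explicit. Let \(H_j\) be the complete homogeneous
symmetric polynomial of degree \(j\).

\begin{corollary}[Exact rates for vanishing masses]\label{cor:atoms}
Let \((A,B)\) be Kalman controllable, and let \(\mu\) consist of \(N=\nu\) atoms
\(\tau_1<\cdots<\tau_N\) with masses \(\delta_1,\ldots,\delta_N>0\). Put
\[
 \Sigma=\sum_{j=1}^N\frac1{\delta_j}
 \left(\frac{H_{j-1}(\delta_j^{-1},\ldots,\delta_N^{-1})}
 {\delta_{j+1}\cdots\delta_N}\right)^2 .
\]
Then \(h_{N-1}^{-2}=\Sigma\), and
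\begin{equation}\label{eq:Sigma}
 \norm{W_g^{-1}}=\sigma_*^{-2}\,\Sigma\,\bigl(1+O(\Sigma^{-1/(2N-1)})\bigr)
 \qquad\text{as }\Sigma\to\infty .
\end{equation}
This applies whenever the masses stay bounded and \(\min_j\delta_j\to0\). If
\(\delta_\ell\to0\) and \(\delta_j\to\bar\delta_j\in(0,\infty)\) for \(j\ne\ell\), then
\begin{equation}\label{eq:one-mass}
 \lambda_n(W_g)\sim\sigma_*^2\,\delta_\ell^{2\ell-1}\prod_{j>\ell}\bar\delta_j^{\,2}.
\end{equation}
\end{corollary}

\begin{proof}
We have \(\cE_{(\tau_j,t_1)}(z)=\prod_{l>j}(1+\delta_lz)\). Apply Newton's
interpolation formula to \(z^{N-1}\) at the nodes
\(-\delta_N^{-1},\ldots,-\delta_1^{-1}\), which may be repeated. The divided difference
of \(z^{N-1}\) at \(N-j+1\) nodes is \(H_{j-1}\) of those nodes. Hence
\[
 z^{N-1}=\sum_{j=1}^Na_j\,\cE_{(\tau_j,t_1)}(z),\qquad
 a_j=(-1)^{j-1}\frac{H_{j-1}(\delta_j^{-1},\ldots,\delta_N^{-1})}
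 {\delta_{j+1}\cdots\delta_N}.
\]
By \eqref{eq:exp-id}, the function \(u(\tau_j)=a_j/\delta_j\) is orthogonal to
\(\cP_{N-1}\) and satisfies \(\ip u{e_{N-1}}=1\). The space \(\cP_{N-1}^\perp\) is
one-dimensional, so \(u=\psi_{N-1}/h_{N-1}^2\). Therefore
\(h_{N-1}^{-2}=\norm u_2^2=\Sigma\), and \eqref{eq:Sigma} follows from
Corollary~\ref{cor:energy}.

If the masses are bounded, each \(|a_j|\) is bounded away from zero, so
\(\min_j\delta_j\to0\) implies \(\Sigma\to\infty\). Suppose that only \(\delta_\ell\)
tends to zero. The terms of \(\Sigma\) with \(j>\ell\) stay bounded, and those with
\(j<\ell\) are \(O(\delta_\ell^{-2j})\). The term \(j=\ell\) is asymptotic to
\(\delta_\ell^{-(2\ell-1)}\prod_{j>\ell}\bar\delta_j^{\,-2}\) and dominates the others.
This proves \eqref{eq:one-mass}.
\end{proof}

\subsection{The double integrator and allocation of the mass}

Consider
\[
 A=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad B=\begin{pmatrix}0\\1\end{pmatrix},
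\]
for which \(\nu=2\) and \(\sigma_*=1\). With two atoms,
\[
 W_g=\begin{pmatrix}\delta_1\delta_2^2&\delta_1\delta_2\\
 \delta_1\delta_2&\delta_1+\delta_2\end{pmatrix},\qquad
 h_1^2=\frac{\delta_1\delta_2^3}{\delta_1+\delta_2}.
\]
With the other mass fixed, the smallest eigenvalue is asymptotic to
\(\delta_1\delta_2^2\) as \(\delta_1\to0\), and to \(\delta_2^3\) as \(\delta_2\to0\).
This agrees with \eqref{eq:one-mass}. By Theorem~\ref{thm:main}, the second
equivalence persists if \(\delta_1\to\infty\) at any speed.

Since \eqref{eq:main} is uniform in \(g\), it can also be used to optimize over all
derivators.

\begin{proposition}[Optimal allocation for index two]\label{prop:golden}
Let \(d=(\sqrt5-1)/2\). Among all derivators of total mass \(M>0\),
\[
 \max h_1^2=\frac{5(3-\sqrt5)}{24}\,M^3 .
\]
The maximum is attained by a continuous phase of mass \((1-d)M\) followed by one atom
of mass \(dM\). Consequently, for every Kalman-controllable pair with \(\nu=2\),
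\[
 \sup_{\mu_g(I)=M}\lambda_n(W_g)
 =\frac{5(3-\sqrt5)}{24}\,\sigma_*^2M^3\bigl(1+O(M)\bigr)\qquad\text{as }M\to0 .
\]
\end{proposition}

\begin{proof}
By homogeneity, take \(M=1\). For \(0\le y\le1\), the set \(\{e_1>y\}\) is an initial
subinterval of \(I\), and each of its points satisfies
\(\mu([t_0,s])=1-e_1(s)<1-y\). Hence \(\mu\{e_1>y\}\le1-y\). The function
\(\varphi(y)=\max\{d^2/4,(y-d/2)^2\}\) is nondecreasing on \([0,1]\), so
\[
 h_1^2\le\int_I(e_1-d/2)^2\,d\mu\le\int_I\varphi(e_1)\,d\mu
 \le\int_0^1\varphi(y)\,dy=\frac{5(3-\sqrt5)}{24}.
\]
For the stated derivator, \(e_1\) vanishes at the atom and is otherwise distributed as
Lebesgue measure on \([d,1]\). Its mean is \((1-d^2)/2=d/2\), so all three
inequalities are equalities. The bound on \(h_1\) also gives \(T_1\le2M\) for every
derivator, and the last assertion follows from \eqref{eq:main}.
\end{proof}

The optimal coefficient is approximately \(0.159\). It is \(1/12\) for ordinary time
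and \(27/256\) for the best choice of two atoms.

\section{Conclusions}

For constant coefficients, each Gramian eigenvalue in the \(k\)-th Krylov layer is the
product of a factor depending only on \((A,B)\) and a factor depending only on the
derivator, up to a multiplicative error between \(e^{-CT_k}\) and \(e^{CT_k}\). The
vanishing of the second factor gives the truncated Krylov classification. Its size,
described by the partition formula, gives the cost of control. This accounts for the
role of chronology: at the threshold number of atoms, the loss of the \(\ell\)-th atom
alone produces the blow-up exponent \(2\ell-1\).

We have not determined the dependence of \(C\) on the pair or the first correction
term for general derivators. Optimal allocation for indices greater than two and
time-dependent coefficients also remain to be studied.

\begin{thebibliography}{99}

\bibitem[Bartosiewicz and Paw{\l}uszewicz(2006)]{BartosiewiczPawluszewicz2006}
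Z. Bartosiewicz and E. Paw{\l}uszewicz.
Realizations of linear control systems on time scales.
\emph{Control Cybernet.} 35 (2006), 769--786.

\bibitem[Bohner and Peterson(2001)]{BohnerPeterson2001}
M. Bohner and A. Peterson.
\emph{Dynamic Equations on Time Scales}. Birkh\"auser, 2001.

\bibitem[Bohner and Wintz(2012)]{BohnerWintz2012}
M. Bohner and N. Wintz.
Controllability and observability of time-invariant linear dynamic systems.
\emph{Math. Bohem.} 137 (2012), 149--163.

\bibitem[Cora et~al.(2023)]{CoraFernandezTojo2023}
V. Cora, F. J. Fern\'andez and F. A. F. Tojo.
Stieltjes analytic functions and higher order linear differential equations.
\emph{J. Math. Anal. Appl.} 526 (2023), 127259.

\bibitem[Davis et~al.(2009)]{DavisEtAl2009}
J. M. Davis, I. A. Gravagne, B. J. Jackson and R. J. Marks II.
Controllability, observability, realizability, and stability of dynamic linear
systems. \emph{Electron. J. Differential Equations} 2009, no.~37, 1--32.

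\bibitem[Fern\'andez(2026)]{Fernandez2026}
F. J. Fern\'andez.
Reachability and exact controllability of linear Stieltjes differential systems.
arXiv preprint, October 2026.

\bibitem[Fliess et~al.(1995)]{FliessEtAl1995}
M. Fliess, J. L\'evine, P. Martin and P. Rouchon.
Flatness and defect of non-linear systems: introductory theory and examples.
\emph{Internat. J. Control} 61 (1995), 1327--1361.

\bibitem[Frigon and L\'opez Pouso(2017)]{FrigonPouso2017}
M. Frigon and R. L\'opez Pouso.
Theory and applications of first-order systems of Stieltjes differential equations.
\emph{Adv. Nonlinear Anal.} 6 (2017), 13--36.

\bibitem[Karlin(1968)]{Karlin1968}
S. Karlin.
\emph{Total Positivity}, Vol.~I. Stanford University Press, 1968.

\bibitem[Korobov and Rabah(1979)]{KorobovRabah1979}
V. I. Korobov and R. Rabah.
Exact controllability in a Banach space.
\emph{Differ. Uravn.} 15 (1979), 2142--2150.

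\bibitem[Seidman(1988)]{Seidman1988}
T. I. Seidman.
How violent are fast controls?
\emph{Math. Control Signals Systems} 1 (1988), 89--95.

\bibitem[Tr\'elat and Zuazua(2026)]{TrelatZuazua2026}
E. Tr\'elat and E. Zuazua.
Two-term small-time spectral expansions for controllability Gramians.
arXiv:2609.37077, 2026.

\bibitem[Triggiani(1975)]{Triggiani1975}
R. Triggiani.
Controllability and observability in Banach space with bounded operators.
\emph{SIAM J. Control} 13 (1975), 462--491.

\end{thebibliography}

\end{document}
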